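# Waiting for the first hit: a short proof that training Parameterized Quantum Circuits takes exponentially many samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a parameterized quantum circuit (PQC) means maximizing an expectation value which can be seen only through random $\pm1$ samples. Dolzhkov, Ghandchi and Theis proved that, for a family of $3^n$ simple circuits, every training algorithm needs exponentially many samples.

We prove their theorem with one trigonometric identity and one union bound. The idea is to use circuits which almost always return the *same* sample, so that there is no noise to analyze. The argument gives better constants, allows the algorithm to err, and also covers the original circuits and the bound on the information content of the queries.

## 1 Introduction

A PQC is trained by a classical algorithm which chooses parameters, runs the circuit, looks at the result, and chooses again. We are interested in how many runs this takes, in the model of Dolzhkov, Ghandchi and Theis [4].

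A circuit starts in $|0\dots0\rangle$ and applies fixed operations as well as gates $e^{-\pi i x_jH_j}$, $j=1,\dots,n$. It ends with the measurement of an observable. The observable and the Hermitian operators $H_j$ have eigenvalues $\pm1$. A *sample query* at $x\in\mathbb R^n$ returns the outcome of a fresh run, whose mean we call $f(x)$.

The circuit is drawn uniformly from a known finite family. The training algorithm may be adaptive and randomized, and computation is free. Let $T$ be the number of its queries. Probabilities are taken over the circuit, the algorithm's coins, and the samples.

**Definition.** A point $x$ is *$\alpha$-good* if $f(x)\ge\max f-\alpha$. An algorithm is *$\alpha$-successful* if its output is always $\alpha$-good.

The main result of [4] is the following.

**Theorem 1** ([4, Theorem 3]). *For some $c>1$ and $\alpha\approx1$, there is for each $n$ a family of $3^n$ simple PQCs on $n$ qubits on which every $\alpha$-successful algorithm satisfies $\mathbb P(T<c^n)\le c^{-n}$.*

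In [4], "$\alpha\approx1$" stands for $\alpha=1-2(2/3)^{n/2}$, and a larger $\alpha$ makes the statement stronger. We obtain $\alpha=1$ from the following bound, in which any $\alpha$ short of the trivial value $2$ is allowed.

**Theorem 2.** *For each $n\ge1$ there is a family of $3^n$ PQCs on $n$ qubits, with one-qubit rotations as their only gates, such that for every algorithm, every $0\le\alpha<2$ and every integer $m\ge0$,*
$$
\mathbb P\bigl(T\le m\text{ and the output is $\alpha$-good}\bigr)\le\frac{m+1}{(1-\alpha/2)\,2^n}.\tag{1}
$$
*This holds even if each sample comes with a verdict on whether the queried point is $\alpha$-good.*

Thus the two extensions mentioned in [4], Monte Carlo algorithms and algorithms which recognize good points, are included. We also prove the information inequality [4, (3)], whose derivation is omitted there. If $A$ denotes the random circuit, and $W$ lists the first $m$ query points and samples, then
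$$
\mathbb I(A:W)\le3m\,2^{-n}\,\mathbb H(A).\tag{2}
$$

*What has become simpler.* In [4], a typical sample is a nearly fair coin. The proof there defines a plateau by a Hamming distance, bounds $f$ on it, and bounds its complement by Hoeffding's inequality. It then couples the algorithm with a second run on a flattened function, which reduces training to a guessing game. The game is settled by a union bound. For our circuits, training already *is* a guessing game, and only the union bound remains.

We know of no later proof of Theorem 1 itself. The closest later result is by Aghaei Saem, Tafreshi, Holmes and Thanasilp [1], who combine a concentration inequality with hypothesis testing to show that samples on a plateau are indistinguishable from parameter-independent noise. We need neither tool. The query lower bounds in [2, 7] are of statistical-query type: they concern answers with adversarial error rather than samples.

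Our ingredients are not new. Following an algorithm along its all-"no" branch is the classical needle-in-a-haystack argument (see, e.g., [5]), and Lemma 3 below is the game lemma [4, Lemma 5] with random replies allowed. Our circuits are shifts of the warm-up example of Cerezo et al. [3], whose Proposition 1 bounds the chance that a single random point is good. That an overlap test almost never fires was observed for quantum kernels in [8]. Our contribution is to show that these facts suffice for the whole theorem.

*Plan of the paper.* Section 2 proves the two theorems. Section 3, on which they do not depend, treats the circuits of [4] and inequality (2). An outlook follows, and an appendix adjusts the constant $c$ for $n\le5$.

## 2 Sample queries mostly miss

Let $G:=\{0,\frac13,\frac23\}^n$, and let $A$ be uniform in $G$ and independent of the algorithm's coins.

### 2.1 Waiting for a hit

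Consider an oracle which hides $a\in G$. Whatever has happened before, a query at $x$ is a *hit* with probability $r_a(x)$, and a *miss* otherwise. All misses receive one and the same reply. The reply to a hit is arbitrary, and may even reveal $a$.

**Lemma 3.** *If $\mathbb E\,r_A(x)\le q$ for every fixed $x$, then any algorithm has a hit among its first $m$ queries with probability at most $mq$.*

*Proof.* Condition on the algorithm's coins. Let $y_1,y_2,\dots$ be the (possibly finite) sequence of points it queries when every reply is that of a miss. This sequence does not depend on $A$. Given $A=a$, the first hit occurs at query $t$ with probability
$$
r_a(y_t)\prod_{s<t}\bigl(1-r_a(y_s)\bigr)\le r_a(y_t).
$$
Average over $a$, and sum over $t\le m$. ∎

### 2.2 Circuits that keep saying $-1$

For $a\in G$, apply to qubit $j$ the fixed gate $e^{\pi ia_jX}$ and then $e^{-\pi ix_jX}$, where $X$ is the Pauli matrix. Measure $2|0\dots0\rangle\langle0\dots0|-I$. In other words, read all qubits, and return $+1$ if all are $0$, and $-1$ otherwise. The sample is $+1$ with probability
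$$
p_a(x)=\prod_{j=1}^n\cos^2\bigl(\pi(x_j-a_j)\bigr).
$$
Hence $f_a=2p_a-1$ has maximum $1$, and $x$ is $\alpha$-good exactly if $p_a(x)\ge\beta:=1-\alpha/2$.

We have $\cos^2u=(1+\cos2u)/2$, and the cosines of three angles spaced $2\pi/3$ apart sum to zero. As the $A_j$ are independent,
$$
\mathbb E\,p_A(x)=2^{-n}\quad\text{for every }x\in\mathbb R^n.\tag{3}
$$

### 2.3 Proofs of the theorems

*Proof of Theorem 2.* Call a query a miss if its reply is "$-1$, not $\alpha$-good", and a hit otherwise. The hit probability $r_a(x)$ equals $1$ if $p_a(x)\ge\beta$, and $p_a(x)$ if not. Either way $r_a(x)\le p_a(x)/\beta$, so by (3), Lemma 3 applies with $q=2^{-n}/\beta$.

Let the algorithm finish by querying its own output. If $T\le m$ and the output is $\alpha$-good, then one of the first $m+1$ queries is a hit. This has probability at most $(m+1)q$. ∎

*Proof of Theorem 1.* Take $\alpha=1$, $c=2^{1/3}$ and $m+1=\lceil c^n\rceil\le2c^n$ in (1). For $n\ge6$, every $\alpha$-successful algorithm has
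$$
\mathbb P(T<c^n)\le4c^n2^{-n}=4c^{-2n}\le c^{-n}.
$$
A smaller $c$ accommodates $n\le5$ as well (Appendix A). ∎

#### Notes on the theorems

The proof in [4] also needs $n\ge6$, since it requires $(2/3)^{n/2}<\alpha$. For large $n$, our computation works with any fixed $\alpha<2$ and $1<c<\sqrt2$.

For this family, the base $2$ in (1) is optimal. A query at a uniformly random point of $G$ returns $+1$ with probability $2^{-n}$. Given that it does, its $j$th coordinate equals $a_j$ with probability $2/3$. So a coordinatewise majority vote among $O(\log n)$ such points finds $a$ with probability at least $0.99$, after $O(2^n\log n)$ queries on average.

## 3 Fair coins are misses, too

### 3.1 The original circuits

Theorem 1 leaves the choice of the family to us, but Lemma 3 handles the family of [4] as well. In Section 2.2, replace $X$ by $(\sqrt2X+Z)/\sqrt3$, and measure $Z^{\otimes n}$ instead. The Bloch vector of qubit $j$ turns by $2\pi(x_j-a_j)$ about an axis with $z$-component $1/\sqrt3$. The expectation value is therefore
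$$
g_a(x)=\prod_{j=1}^nh(x_j-a_j),\qquad h(t)=\tfrac13+\tfrac23\cos2\pi t,
$$
with maximum $1$. (Formula (6) in [4] prints $\frac13$ for the second coefficient. The circuit described there takes the values $1,0,0$ at $0,\frac13,\frac23$, which forces $\frac23$.)

**Proposition 4.** *For these circuits and $0\le\alpha<1$, Theorem 2 holds with $(m+1)\,3^{-n/2}/(1-\alpha)$ as the right-hand side of (1).*

*Proof.* From $h(t)^2=(3+4\cos2\pi t+2\cos4\pi t)/9$ we get $\mathbb E\,g_A(x)^2=3^{-n}$, and so $\mathbb E|g_A(x)|\le3^{-n/2}$.

Consider the oracle which returns, along with the verdict, the sign of $g_a(x)$ with probability $|g_a(x)|$, and "blank" otherwise. An algorithm which replaces each blank by a fair $\pm1$ coin of its own obtains a $\pm1$ sample with mean exactly $g_a(x)$. So it suffices to prove the bound for this oracle.

Call the reply "blank, not $\alpha$-good" a miss. Then $r_a(x)\le|g_a(x)|/(1-\alpha)$. Append the output as a query, and apply Lemma 3 with $q=3^{-n/2}/(1-\alpha)$. ∎

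The value $\alpha=1-2(2/3)^{n/2}$ of [4] is nonnegative for $n\ge4$, and turns the bound into $\frac12(m+1)2^{-n/2}$. With $c=2^{1/4}$ and $m+1=\lceil c^n\rceil$, this is at most $c^{-n}$. We thus recover Theorem 1 with the original circuits and the original $\alpha$.

### 3.2 Misses carry little information

**Proposition 5.** *In Lemma 3, suppose that $q\ge3^{-n}$ and $m\ge1$. If $W$ is a function of the algorithm's coins and the first $m$ replies, then $\mathbb I(A:W)\le3mq\,\mathbb H(A)$.*

*Proof.* Put $\varepsilon:=mq$. Since $\mathbb I(A:W)\le\mathbb H(A)=n\log3$, we may assume $\varepsilon\le1/2$. Let $R$ denote the coins, and let $B$ indicate a hit among the first $m$ queries, so that $\mathbb P(B=1)\le\varepsilon$. The coins are independent of $A$, and they determine $W$ when $B=0$. By the chain rule,
$$
\mathbb I(A:W)\le\mathbb I(A:B\mid R)+\mathbb I(A:W\mid R,B)\le\mathbb H(B)+\varepsilon\,n\log3.
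$$
Finally, $\mathbb H(B)\le\varepsilon\log(e/\varepsilon)\le\varepsilon\log(e\,3^n)\le2\varepsilon\,n\log3$. ∎

The oracle of Section 2.3 with $\alpha=0$ has $q=2^{-n}$, which gives (2). The oracle of Section 3.1 gives the same inequality for the original circuits, with $3^{-n/2}$ in place of $2^{-n}$.

## 4 Outlook

The authors of [4] ask whether samples of derivatives could be more informative. For $\pm1$ samples with mean $\partial_jf(x)/2\pi$, they are not. Both families satisfy the parameter-shift rule (cf. [6])
$$
\partial_jf(x)=\pi\bigl(f(x+e_j/4)-f(x-e_j/4)\bigr).
$$
Such a sample can therefore be produced by drawing a random sign $s$, querying $x+se_j/4$, and multiplying the result by $s$.

Our bounds do rely on a run returning only the value of the observable, as the model prescribes. If all $n$ measured bits were returned, each $a_j$ could be estimated separately. It would be interesting to see how far an equally short argument can go in that model.

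## Appendix A: Five qubits or fewer

We check that Theorem 1, which concerns plain sample queries, holds for all $n\ge1$ with $\alpha=1$ and $c=1.008$. Lowering $c$ only weakens the statement for $n\ge6$. For $n\le5$ we have $c^n<2$ and $c^{-n}>0.96$. So it suffices to show that an algorithm with a single query fails with probability at least $0.04$.

Condition on the coins and on $A_2,\dots,A_n$, which leaves three candidates for $A$. Let $x$ be the query point, and let $y^\pm$ be the output after the sample $\pm1$. For any $y$, the three numbers $\cos^2(\pi(y_1-a_1))$ have mean $1/2$ and are not all equal, so $y$ fails to be $1$-good for some candidate. Choose such candidates $a^+$ for $y^+$ and $a^-$ for $y^-$. The algorithm fails with probability at least
$$
\tfrac13\bigl(p_{a^+}(x)+1-p_{a^-}(x)\bigr)\ge\tfrac13\Bigl(1-\tfrac{\sqrt3}2\Bigr)>0.04,
$$
because $|\cos^2u-\cos^2v|=|\sin(u+v)\sin(u-v)|\le\sqrt3/2$ whenever $u-v\in\frac\pi3\mathbb Z$.
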